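# Statistical and Computational Sample Complexity of Identifying Switched Linear Systems with Hidden State-Dependent Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how long a single trajectory must be to identify a switched linear system with Gaussian process noise, when the modes are hidden and the switching may depend on the past in any way. For state dimension $n$ and a fixed number $L$ of modes separated by $\Delta$, we show that the minimax length for a small accuracy $\epsilon$ is $n/(\epsilon^2\Delta^{4L-4})$, up to a logarithmic factor. We give a polynomial-time algorithm that attains this rate after a burn-in of about $(n/\Delta)^{O(L)}$ samples. It needs no dwell time, no model of the switching and no initial guess. We also show that statistical query algorithms and low-degree tests cannot avoid a burn-in of this kind. They need about $n^{(L-1)/2}$ samples on systems that are identifiable from $O(n\log n)$ samples. For these classes of algorithms, state-dependent switching therefore opens a statistical-computational gap as soon as $L\ge4$.

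**Keywords:** Switched linear systems, Identification, Hidden modes, Sample complexity, Statistical-computational gap

## 1. INTRODUCTION

The finite-time theory of linear system identification rests largely on least squares, which is cheap to compute and nearly optimal even without mixing [2]. Musavi and Dullerud [1] carry this analysis to switched linear systems under two assumptions: the active mode is observed, and the switching is independent of the state. Other guarantees with observed modes appear in [3–5].

In many hybrid systems both assumptions fail, since transitions are triggered by the state and are not recorded [6]. Least squares must then be minimized over the mode sequence as well, which is NP-hard [7]. This raises two questions. How many samples are needed? Can an efficient algorithm work with that many?

For hidden modes, [8, 9] bound a prediction loss rather than the parameter error. The algebraic method of [10] eliminates the switching by multiplying the equations of all modes. The closest earlier algorithm is that of [11], which corrects this method for noise using the noise moments and proves asymptotic convergence. Efficient algorithms for mixtures of linear regressions [12, 13] concern labels drawn independently of the regressors.

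This paper addresses both questions for arbitrary non-anticipating switching. Theorems 1 and 3 determine the minimax sample complexity jointly in the dimension, accuracy and separation. Theorem 2 attains it in polynomial time after a burn-in whose exponent is linear in $L$. Theorem 4 shows that the exponent must grow linearly in $L$ for two standard classes of algorithms.

Several ideas are borrowed. Our initialization follows [10, 11], and our final step uses Neyman orthogonality [22]. The power of $\Delta$ is familiar from one-dimensional mixtures [14, 15]. In high-dimensional Gaussian mixtures, the dimension multiplies only a fixed power of the inverse accuracy [16], whereas here it multiplies all of $\Delta^{-(4L-4)}$. Theorem 4 uses hidden directions and quadrature [17], the generative exponent [18], and the query argument of [21]. Related barriers are known for regression with arbitrary contamination [19, 20]. Here every sample must come from one of $L$ linear modes.

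Section 2 states the problem and Section 3 gives the results. Section 4 constructs the systems used in the lower bounds. The proofs are in the Appendix.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, and $e_i$ for the coordinate vectors. For a polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients. The standard normal density is $\psi$. The constants $C,c>0$ may change from line to line. They depend only on the parameters $L,p,\kappa$ introduced below.

### 2.2. Problem Statement

Consider

$$x_{t+1}=A_{\phi_t}x_t+\eta_t,\qquad x_0=0,\tag{1}$$

with $x_t\in\mathbb R^n$, $\phi_t\in\{1,\dots,L\}$ and $L\ge2$. The pair $(x_t,\phi_t)$ is adapted to a filtration $(\mathcal F_t)$, and $\eta_t\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathcal F_t$. The switching rule is otherwise arbitrary. It may be randomized and may depend on the whole past and on the matrices.

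We observe only $x_1,\dots,x_{T+1}$. We take $L$ and $\sigma$ as known and rescale so that $\sigma=1$. The bounds $\Delta,p\in(0,1]$ and $\kappa\ge1$ below are also known.

**Assumption 1:** For all $l$ and all $i\ne j$, $|A_l|\le\kappa$ and $|A_i-A_j|\ge\Delta$.

**Definition 1:** Let $T_l$ be the number of times $1\le t\le T$ with $\phi_t=l$. The trajectory is *informative* on the event

$$\mathcal E=\Big\{\min_lT_l\ge pT,\quad \sum_{t=1}^Tx_tx_t^\top\preceq\kappa TI\Big\}.$$

Hidden modes can be recovered only up to a permutation $\pi$, so we measure the error by

$$\operatorname{dist}(B,A)=\min_\pi\max_l|B_{\pi(l)}-A_l|.\tag{2}$$

Given $\epsilon>0$ and $\delta\in(0,1/2)$, we ask for which $T\ge2$ some estimator satisfies

$$\mathbb P\big[\mathcal E\cap\{\operatorname{dist}(\hat A,A)>\epsilon\}\big]\le\delta\tag{3}$$

for every system obeying Assumption 1 and every switching rule.

## 3. ANALYSIS

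We begin with an operator that removes the noise in conditional mean.

**Definition 2:** Let $f(x,z)$ be a polynomial or a finite trigonometric sum in $z\in\mathbb R^n$. Its deconvolution is $\mathcal Df=\exp(-\frac12\nabla_z^2)f$.

This series is finite for polynomials, and it multiplies $e^{\mathrm iw^\top z}$ by $e^{|w|^2/2}$. Since $\mathcal D$ inverts Gaussian smoothing,

$$\mathbb E\big[(\mathcal Df)(x_t,x_{t+1})\mid\mathcal F_t\big]=f(x_t,A_{\phi_t}x_t).\tag{4}$$

The first lemma controls fluctuations around conditional means.

**Lemma 1:** Let $\Theta\subset\mathbb R^q$ lie in a ball of radius $\Lambda\ge2$, and let $b_t=1+|\eta_t|^2/n$. Suppose that, for $T$ consecutive times, $f_t(\theta)$ is $\mathcal F_{t+1}$-measurable, bounded in modulus by $b_t$, and $\Lambda b_t$-Lipschitz on $\Theta$. If $\gamma=\sqrt{(q\log(\Lambda T)+\log(1/\delta))/T}\le1$, then with probability at least $1-\delta$,

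$$\sup_{\theta\in\Theta}\Big|\frac1T\sum_t\big(f_t(\theta)-\mathbb E[f_t(\theta)\mid\mathcal F_t]\big)\Big|\le C\gamma .$$

The second lemma shows that no switching rule can keep a frequent mode poorly excited.

**Lemma 2:** Let $R\ge2$ and $\mathcal T=\{1\le t\le T:|x_t|\le R\}$. Each of the following holds with probability at least $1-\delta$.

(a) If $T\ge C(n\log(RT)+\log(1/\delta))$, then for every $|w|\le2\kappa$, at most $pT/(4L)$ times $t\in\mathcal T$ have $|\sin(w^\top x_t)|<c\min(1,|w|)$.

(b) If $T\ge C(n^L\log(RT)+\log(1/\delta))$, then for every homogeneous polynomial $f$ of degree between $1$ and $L$, at most $pT/(4L)$ times $t\in\mathcal T$ have $|f(x_t)|<c\|f\|$.

### 3.1. Unrestricted computation

Let $B$ and $H$ be $L$-tuples of matrices of norm at most $\kappa$, and let $|u|\le1$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define

$$f_{B,H,u}(x,z)=\prod_M\sin\big(u^\top(z-Mx)\big)\,\operatorname{clip}\big(T\sin(u^\top(H_1-M)x)\big),$$

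where $M$ runs through the list $B_1,\dots,B_L,H_2,\dots,H_L$. Let $\hat A$ minimize

$$J(B)=\sup_{H,u}\Big|\frac1T\sum_{t=1}^T(\mathcal Df_{B,H,u})(x_t,x_{t+1})\Big| .$$

**Theorem 1:** Let $\epsilon\le\Delta/4$. This estimator satisfies (3) whenever

$$T\ge C\,\frac{n\log T+\log(1/\delta)}{\epsilon^2\Delta^{4L-4}} .$$

The covariance condition in $\mathcal E$ may be replaced by $\max_{t\le T}|x_t|\le R$, for any $R\ge2$, if $\log T$ is replaced by $\log(RT)$.

The sample size is nearly linear in $n$, but the optimization is nonconvex.

### 3.2. Polynomial time

Set $R=2\sqrt{\kappa n/p}$ and let $\mathcal T$ be as in Lemma 2. On $\mathcal E$, at most $pT/4$ times lie outside $\mathcal T$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $L$ in $(s,x)\in\mathbb R\times\mathbb R^n$. Let $\mathcal P_0$ consist of those with no $s^L$ term. The algorithm has three steps.

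*Step 1: a linear system.* For a given $u\in\mathbb R^n$, define a bilinear form on $\mathcal P$ by

$$\hat\Gamma_u(Q,Q')=\frac1T\sum_{t\in\mathcal T}\mathcal D\big[(QQ')(u^\top z,x)\big](x_t,x_{t+1}).$$

Let $\hat P_u\in s^L+\mathcal P_0$ solve $\hat\Gamma_u(\hat P_u,Q)=0$ for all $Q\in\mathcal P_0$. It estimates $P_u(s,x)=\prod_l(s-u^\top A_lx)$.

*Step 2: roots.* Draw independent $u_0,g_0\sim\mathcal N(0,I)$. Put $u_i=u_0+he_i$ and $g_j=g_0+he_j$, where $h=c\Delta/\sqrt n$. For $0\le i,j\le n$, let $s_l(i,j)$ be the $l$-th smallest root of $\hat P_{u_i}(\cdot,g_j)$. Set

$$(B_l)_{ij}=h^{-2}\big[s_l(i,j)-s_l(i,0)-s_l(0,j)+s_l(0,0)\big].$$

If a linear system is singular or a root is not real, set $B=0$.

Repeat this $\lceil C\log(1/\delta)\rceil$ times with fresh draws. For each output, find the smallest ball centered there that contains more than half of the outputs, using (2) with the Frobenius norm. Keep the output $B$ with the smallest ball.

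*Step 3: weighted least squares.* For each $l$, put $d_j=(B_l-B_j)x$ and

$$k_j(x)=\frac{d_j}{\Delta+|d_j|+|d_j|^2},\qquad G(x,z)=\prod_{j\ne l}\sin^2\big(k_j(x)^\top(z-B_jx)\big).$$

Let $w_t$ and $\nabla w_t$ be the value and the $z$-gradient of $\mathcal DG$ at $(x_t,x_{t+1})$. Output

$$\hat A_l=\Big(\sum_{t\in\mathcal T}(w_tx_{t+1}-\nabla w_t)x_t^\top\Big)\Big(\sum_{t\in\mathcal T}w_tx_tx_t^\top\Big)^{-1},\tag{5}$$

or zero if the inverse does not exist.

The signed weight $w_t$ replaces the indicator $\mathbb 1\{\phi_t=l\}$ used in [1]. When $\Delta$ is small, individual modes need not be decodable. By (4), however, the conditional mean of $w_t$ nearly vanishes whenever another mode is active.

Put $N=(n/\Delta)\log(T/\delta)$. We write $N^{O(L)}$ for a deterministic bound $CN^{a'L}$ with $a'$ an absolute constant.

**Lemma 3:** There is an absolute constant $a$ such that, if $T\ge CN^{aL}$, the output $B$ of Step 2 satisfies (3) with $\epsilon=N^{O(L)}/\sqrt T$.

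The double zeros of $G$ make this error enter the bias of (5) only through its square.

**Theorem 2:** There is an absolute constant $a$ such that, if $T\ge CN^{aL}$, the estimator (5) satisfies (3) with

$$\epsilon=\frac{C}{\Delta^{2L-2}}\sqrt{\frac{n\log(n/\delta)}{T}} .$$

It uses at most $CTn^{aL}\log^2(1/\delta)$ operations, counting as one operation the evaluation of an elementary function or of the roots of a univariate polynomial of degree $L$.

### 3.3. Lower bounds

The systems in the next two theorems are constructed in Section 4. They satisfy Assumption 1, and $\mathbb P[\mathcal E]\ge1-Ce^{-cT}$ for $T\ge n$, with $p$ and $\kappa$ depending only on $L$.

**Theorem 3:** Let $n\ge3$, $\Delta\le1/(7L)$ and $\epsilon\le\Delta^{4L-3}$. If

$$T\le\frac{c\,n}{\epsilon^2\Delta^{4L-4}},$$

then every estimator has $\operatorname{dist}(\hat A,A)>\epsilon$ with probability at least $1/2$ on one of the systems of Section 4.1.

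The systems of Section 4.2 have a separation that depends only on $L$. They are indexed by $v\in\{\pm d^{-1/2}\}^d$, where $d=n-1$. Let $\mathbb P$ be the law of the trajectory when $v$ is uniform. Let $\mathbb Q$ be the law obtained by making the sequence of first coordinates independent of the sequence of remaining coordinates.

A *statistical query* with tolerance $\tau$ returns $\mathbb EF(x_t,x_{t+1})$, for a chosen function $|F|\le1$, up to an adversarial error $\tau$. In these systems the expectation is the same for all $t\ge2$. A trajectory of length $T$ corresponds to $\tau$ of order $T^{-1/2}$.

**Theorem 4:** Let $5\le D\le d/4$ and $T_D=(d/D)^{(L-1)/2}$.

(a) Every polynomial $F$ of degree at most $D$ in the whole trajectory satisfies

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\big(e^{2T/T_D}-1\big)\operatorname{Var}_{\mathbb Q}F .$$

(b) There is $\epsilon_0>0$, depending only on $L$, with the following property. Suppose an algorithm uses statistical queries of tolerance $\tau\ge2T_D^{-1/2}$ and achieves $\operatorname{dist}(\hat A,A)\le\epsilon_0$ with probability at least $2/3$ for every $v$. Then it needs at least $c\tau^2e^{D/4}$ queries.

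Take $D=n^\alpha$ with $\alpha$ small. With far fewer than $n^{(1-\alpha)(L-1)/2}$ samples, polynomials of degree $n^\alpha$ cannot detect that the first coordinate is driven by the others. At the corresponding tolerance, identification takes $\exp(cn^\alpha)$ queries. Yet Theorem 1 identifies the same systems to constant accuracy from $O(n\log n)$ samples.

### 3.4. Asymptotic bound

For fixed $\delta$, small $\Delta$ and $T\to\infty$, Theorems 2 and 3 show that the minimax error is

$$\Delta^{-(2L-2)}\sqrt{n/T}$$

up to a constant and a factor $\sqrt{\log n}$. It is attained in polynomial time.

The upper bounds include i.i.d. and ergodic Markov switching with hidden modes, where $T_l/T$ converges to the stationary probability of mode $l$. Mean-square stability gives $\sum_{t\le T}|x_t|^2=O(T)$ almost surely [4], so $\mathcal E$ has high probability for suitable $p,\kappa$ and large $T$. If $\mathbb E|x_t|^2$ only grows polynomially, Markov's inequality gives an $R$ polynomial in $T/\delta$, and Theorem 1 still applies. This covers the marginally stable systems of [1].

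The results have three main limits. They assume Gaussian noise of known level. The exponents $aL$ and $(L-1)/2$ agree only up to a constant factor. Theorem 4 is unconditional for the two stated classes, but is only evidence about general polynomial-time algorithms.

## 4. HARD INSTANCES

In both families, only the first row of each $A_l$ is nonzero, and its first entry is zero. Write $x_t=(y_{t-1},g_t)$ with $g_t\in\mathbb R^{n-1}$. The mode $\phi_t$ is drawn from a distribution that depends only on $g_t$. Thus the pairs $(g_t,y_t)$, $t\ge1$, are i.i.d., and $g_t$ is standard Gaussian.

Since $A_iA_j=0$, the matrix $[x_1\cdots x_T]$ has norm at most $1+\sum_l|A_l|$ times that of $[\eta_0\cdots\eta_{T-1}]$. For $T\ge n$, the latter is at most $3\sqrt T$ with probability at least $1-e^{-T/2}$. The modes are marginally i.i.d., with probabilities bounded below in terms of $L$. Hoeffding's inequality then gives the bound on $\mathbb P[\mathcal E]$ stated in Section 3.3.

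### 4.1. Switching that hides a common perturbation

The divided difference on the nodes $1,1,2,2,\dots,L,L$ gives $f'(l)$ the positive coefficient $\prod_{j\ne l}(l-j)^{-2}$. After normalization, we obtain $\alpha_l>0$ and $\beta_l$ with $\sum_l\alpha_l=1$, $\sum_l\beta_l=0$ and

$$\Big|\sum_l\big(\alpha_lf'(l)+\beta_lf(l)\big)\Big|\le C\max_{[1,L]}|f^{(2L-1)}|\tag{6}$$

for every smooth $f$. For $v\perp e_1,e_2$, set

$$A_l=e_1(l\Delta e_2+v)^\top,\qquad h=\Delta\,e_2^\top x_t,\qquad s=v^\top x_t .$$

Choose mode $l$ with probability $\alpha_l+\beta_ls/h$ if $|s|<c_0|h|$, and with probability $\alpha_l$ otherwise. The constant $c_0$ is small enough to keep these probabilities above $\alpha_l/2$. By (6), the feedback cancels most of the effect of $v$.

### 4.2. Switching that hides a direction

Let $k=L-1$. Gauss–Hermite quadrature with $k$ nodes has positive weights and reproduces the standard normal moments of order less than $k$. Shift the nodes slightly to nonzero values $\xi_1,\dots,\xi_k$. The solution of a Vandermonde system is continuous in the nodes. Hence there are an interval $I=[1,1+\theta]$, with $0<\theta\le1$, and positive continuous weights $\alpha_l(z)$ such that

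$$\sum_{l=1}^k\alpha_l(z)(z\xi_l)^j=\int s^j\psi(s)\,ds\qquad(z\in I,\ 0\le j<k).\tag{7}$$

Set $A_l=\xi_l^{-1}e_1(0,v^\top)$ for $l\le k$, and $A_L=0$. With $s=v^\top g_t$, choose mode $l\le k$ with probability

$$c_0\,\frac{\alpha_l(s/\xi_l)}{|\xi_l|\,\psi(s)}\,\mathbb 1\{s/\xi_l\in I\},$$

where $c_0>0$ keeps the sum below $1/2$. Otherwise choose mode $L$.

The state dependence is essential to this example. With the same matrices and state-independent switching, $\mathbb E[y_t^2(g_tg_t^\top-I_d)]$ is a positive multiple of $vv^\top$.

## APPENDIX

We use two published inequalities.

- *Carbery–Wright* [23]. If $f\ne0$ is a polynomial of degree at most $k$ and $g$ is standard Gaussian, then $\mathbb P[|f(g)|\le\tau(\mathbb Ef(g)^2)^{1/2}]\le C_0k\tau^{1/k}$, with $C_0$ absolute.
- *Matrix Freedman* [24]. Let $Y$ be a sum of symmetric $n\times n$ martingale differences of norm at most $K$, with predictable quadratic variation $W$. Then $\mathbb P[|Y|\ge s,\ |W|\le V]\le2n\exp(-s^2/(2V+2Ks/3))$.

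Each upper bound intersects at most $C$ events of probability $1-\delta$. Rescaling $\delta$ changes only the constants.

**Proof:** (proof of Lemma 1) Each centered term is bounded by $b_t+2$, which is conditionally sub-exponential with an absolute constant. Its conditional moment generating function is therefore at most $e^{C\lambda^2}$ for $|\lambda|\le c$.

Apply Chernoff's bound with $\lambda=\pm c\gamma$ at each point of a $1/(\Lambda T)$-net of $\Theta$, which has at most $(3\Lambda^2T)^q$ points. This proves the claim on the net. The same bound gives $T^{-1}\sum_tb_t\le C$, so passing from the net to $\Theta$ costs at most $C/T\le C\gamma$. ■

**Proof:** (proof of Lemma 2) For (a), let $F_\theta(x)=\sin(r\,e^\top x)/\min(1,r)$, where $\theta=(r,e)$, $0<r\le2\kappa$ and $|e|=1$. For (b), let $F_\theta$ be the homogeneous polynomial of a given degree with unit coefficient vector $\theta$. For $|x|\le R$, both are $CR^L$-Lipschitz in $\theta$. We claim that, for small $c$ and all $m\in\mathbb R^n$,

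$$\mathbb P\big[|F_\theta(m+\eta)|\le2c\big]\le p/(8L).$$

In (a), the event places a normal variable of standard deviation $r$ in a $\pi$-periodic union of intervals of length at most $2\pi c\min(1,r)$. Its probability is at most $Cc\min(1,r)(1+1/r)\le2Cc$.

In (b), translation does not change the top-degree coefficients. Orthogonality of the Hermite polynomials then gives $\mathbb EF_\theta(m+\eta)^2\ge1$, and Carbery–Wright proves the claim.

Now apply Lemma 1 to $f_{t-1}(\theta)=\mathbb 1\{|x_t|\le R\}\min\{1,(2-|F_\theta(x_t)|/c)_+\}$. These variables dominate the indicators being counted, and their conditional means are at most $p/(8L)$. The assumed lower bound on $T$ makes the deviation at most $p/(8L)$. ■

**Proof:** (proof of Theorem 1) It suffices to prove the version with $R$, since $\mathcal E$ implies $|x_t|\le\sqrt{\kappa T}$. Put $\gamma=\sqrt{(n\log(RT)+\log(1/\delta))/T}$.

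The variable $\mathbb 1\{|x_t|\le R\}(\mathcal Df_{B,H,u})(x_t,x_{t+1})$ is bounded by $C$. It depends on the parameters only through $u$, the $B_j^\top u$ and the $H_j^\top u$, which are $(2L+1)n$ numbers. It is $CRT\sqrt n\,b_t$-Lipschitz in these. By Lemma 1 and (4), every average in $J$ is within $C\gamma$ of $T^{-1}\sum_tf_{B,H,u}(x_t,A_{\phi_t}x_t)$.

This last sum vanishes when $B=A$. Thus $J(\hat A)\le J(A)\le C\gamma$, and

$$\Big|\frac1T\sum_tf_{\hat A,H,u}(x_t,A_{\phi_t}x_t)\Big|\le C\gamma\quad\text{for all }H,u.$$

Fix $l$. Take $H_1=A_l$ and let $H_2,\dots,H_L$ be the other true matrices. The terms with $\phi_t\ne l$ vanish. Each remaining term has the form $\prod_Ma_M\operatorname{clip}(Ta_M)$ with $|a_M|\le1$, and this is at least $\prod_M|a_M|-1/T$. Hence

$$\frac1T\sum_{t:\phi_t=l}\prod_M\big|\sin(u^\top(A_l-M)x_t)\big|\le C\gamma .\tag{8}$$

We now choose $u$. Let $q=2L-1$, and let $v_M$ be a top left singular vector of $A_l-M$. Put $u=q^{-1}\sum_M\tau_Mv_M$, with the $\tau_M$ independent and uniform on $[-1,1]$. Each event $|v_M^\top u|<1/(2q^2)$ has probability at most $1/(2q)$. So some $|u|\le1$ satisfies $|(A_l-M)^\top u|\ge c|A_l-M|$ for every $M$.

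By Lemma 2(a), in at least $pT/2$ terms of (8), every factor is at least $c\min(1,|A_l-M|)$. Using Assumption 1 and the hypothesis on $T$, we obtain

$$\prod_{j=1}^L\min(1,|A_l-\hat A_j|)\le C\gamma\Delta^{-(L-1)}<\epsilon(\Delta/4)^{L-1}.$$

Since $\epsilon\le\Delta/4$, each $A_l$ has an estimate within $\Delta/4$. By separation, this matching is a bijection, and the other estimates are at least $3\Delta/4$ from $A_l$. The same inequality then bounds the matched distance by $\epsilon$. ■

**Proof:** (proof of Lemma 3) Call a draw *good* if all the pairs $(u,g)=(u_i,g_j)$ satisfy

$$|u|,|g|\le C\sqrt n,\quad|(A_l-A_{l'})^\top u|\ge c\Delta,\quad|u^\top(A_l-A_{l'})g|\ge c\Delta\quad(l\ne l'),\tag{9}$$

and the numbers $u^\top A_lg$ have the same order for all these pairs. Gaussian small-ball bounds give (9) for $(u_0,g_0)$ with probability at least $0.9$. Passing to the other pairs changes the separations by at most $Ch\sqrt n$. So, if the constant in $h$ is small, a draw is good with probability at least $0.9$. We condition on the draws, which are independent of the trajectory, and analyze the good ones.

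*Sampling error.* Let

$$\Gamma_u(Q,Q')=\frac1T\sum_{t\in\mathcal T}(QQ')(u^\top A_{\phi_t}x_t,x_t).$$

Then $\Gamma_u(P_u,\cdot)=0$. By (4), each entry of $T(\hat\Gamma_u-\Gamma_u)$ in the monomial basis is a martingale. Gaussian moment bounds show that its increments have $q$-th moment norm at most $(Cn\sqrt q)^{2L}$ for $q\ge2$. Burkholder's inequality bounds the norm of the sum by $q\sqrt T(Cn\sqrt q)^{2L}$.

Take $q=C\log(2n/\delta)$ and apply Markov's inequality. A union bound over all entries and all vectors $u$ from good draws gives, with probability at least $1-\delta$,

$$|\hat\Gamma_u-\Gamma_u|\le N^{O(L)}/\sqrt T.\tag{10}$$

*Conditioning.* Let $0\ne Q=\sum_{k<L}s^kq_k(x)\in\mathcal P_0$, and put $Q_l(x)=Q(u^\top A_lx,x)$. On $\mathcal E$, Lemma 2(b) gives at least $pT/2$ times $t\in\mathcal T$ with $\phi_t=l$ and $|Q_l(x_t)|\ge c\|Q_l\|$. Hence $\Gamma_u(Q,Q)\ge c\max_l\|Q_l\|^2$.

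Choose $k$ with $\|q_k\|\ge\|Q\|/\sqrt L$. By Carbery–Wright and (9), a standard Gaussian vector $g$ has the following three properties with positive probability:

- $|q_k(g)|\ge c\|Q\|$;
- $|g|\le C\sqrt n$;
- the nodes $u^\top A_lg$ are $c\Delta$-separated.

Fix such a $g$. The nodes have modulus at most $Cn$, and $Q(\cdot,g)$ takes the values $Q_l(g)$ there. Lagrange interpolation gives $|q_k(g)|\le C(n/\Delta)^{L-1}|g|^L\max_l\|Q_l\|$. Therefore

$$\Gamma_u(Q,Q)\ge\|Q\|^2/N^{O(L)}\qquad(Q\in\mathcal P_0).$$

By (10) and the burn-in condition, $\hat\Gamma_u$ satisfies half of this bound. So $\hat P_u$ exists and is unique. For $Q=\hat P_u-P_u$ we have $\hat\Gamma_u(Q,Q)=-(\hat\Gamma_u-\Gamma_u)(P_u,Q)$, and $\|P_u\|\le(Cn)^L$. Thus $\|\hat P_u-P_u\|\le N^{O(L)}/\sqrt T$.

*Roots.* For every pair in (9) and $|s|\le Cn$, it follows that $|\hat P_u(s,g)-P_u(s,g)|\le N^{O(L)}/\sqrt T$. Let $r$ be less than a quarter of the root spacing. At distance $r$ on the two sides of a root, $P_u(\cdot,g)$ has opposite signs and modulus at least $r(c\Delta)^{L-1}$. Hence the $L$ roots of $\hat P_u(\cdot,g)$ are real and lie within $N^{O(L)}/\sqrt T$ of the respective numbers $u^\top A_lg$.

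By bilinearity, the difference formula in Step 2 is exact for the true roots. A good draw therefore has Frobenius error at most some $\rho_0=N^{O(L)}/\sqrt T$.

*Selection.* With probability at least $1-\delta$, more than half of the draws are good. The selected ball then has radius at most $2\rho_0$ and contains a good output. Its center has error at most $3\rho_0$. ■

**Proof:** (proof of Theorem 2) By Lemma 3, after relabeling, $B$ lies in the deterministic set $\mathcal B=\{\max_j|B_j-A_j|\le\rho\}$, where $\rho=N^{O(L)}/\sqrt T$. Fix $l$. Then $\hat A_l-A_l=ZS^{-1}$, where

$$S=\frac1T\sum_{t\in\mathcal T}w_tx_tx_t^\top,\qquad Z=\frac1T\sum_{t\in\mathcal T}\big(w_t(x_{t+1}-A_lx_t)-\nabla w_t\big)x_t^\top .$$

For each fixed $B\in\mathcal B$, (4) gives $\mathbb E[w_t\mid\mathcal F_t]=G_t:=G(x_t,A_{\phi_t}x_t)$. Gaussian integration by parts gives $\mathbb E[w_t\eta_t-\nabla w_t\mid\mathcal F_t]=0$. Replacing each summand by its conditional mean therefore yields

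$$\bar S=\frac1T\sum_{t\in\mathcal T}G_tx_tx_t^\top,\qquad\bar Z=\frac1T\sum_{t\in\mathcal T}G_t(A_{\phi_t}-A_l)x_tx_t^\top .$$

We bound these matrices and their fluctuations on $\mathcal E$, uniformly over $\mathcal B$.

*Bias.* If $\phi_t=j\ne l$, then $G_t\le\rho^2R^2$, because $|k_j|\le1$. The terms with $\phi_t=l$ vanish. So $|\bar Z|\le C\rho^2R^4\le N^{O(L)}/T$.

*Excitation.* Fix a unit vector $v$. Apply Lemma 2(b) to the linear forms given by $v$ and by the top right singular vectors of the $A_l-A_j$. At least $pT/2$ times $t\in\mathcal T$ then have $\phi_t=l$, $|v^\top x_t|\ge c$, and $|(A_l-A_j)x_t|\ge c\Delta$ for all $j\ne l$.

The burn-in makes $\rho R/\Delta$ as small as needed. At these times,

$$k_j^\top(A_l-B_j)x_t=\frac{|d_j|^2}{\Delta+|d_j|+|d_j|^2}+k_j^\top(A_l-B_l)x_t\in[c\Delta,2].$$

Since $G_t\ge0$ at all times, $\bar S\succeq c\Delta^{2L-2}I$.

*Fluctuations at $B=A$.* The function $G$ is a trigonometric sum with $3^{L-1}$ terms and frequencies of norm at most $2L$. So $|w_t|,|\nabla w_t|\le C$. Put

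$$Y_i=\frac1T\sum_{t\in\mathcal T:\,\phi_t=i}(w_t-G_t)x_tx_t^\top .$$

The increments of $TY_i$ have norm at most $Cn$. On $\mathcal E$, their predictable quadratic variation has norm at most $CnT$. Matrix Freedman gives $|Y_i|\le C\gamma$, where $\gamma=\sqrt{n\log(n/\delta)/T}$. Moreover,

$$S-\bar S=\sum_iY_i,\qquad Z-\bar Z=\sum_i(A_i-A_l)Y_i+\frac1T\sum_{t\in\mathcal T}(w_t\eta_t-\nabla w_t)x_t^\top .$$

For unit vectors $u,v$, the variable $u^\top(w_t\eta_t-\nabla w_t)$ is conditionally centered and $C$-sub-Gaussian. Also $\sum_t(v^\top x_t)^2\le\kappa T$ on $\mathcal E$. The exponential supermartingale bound, applied on $1/4$-nets for $u$ and $v$, bounds the last term by $C\sqrt{(n+\log(1/\delta))/T}$. Both fluctuations are thus at most $C\gamma$.

*Uniformity in $B$.* The map $d_j\mapsto k_j$ is $3/\Delta$-Lipschitz. Each summand of $S$ and $Z$ is therefore Lipschitz on $\mathcal B$, with constant

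$$CR^2(R+|\eta_t|)^2/\Delta\le CN^2b_t .$$

Subtract its value at $A$ and divide by $CN^2\rho$. Apply Lemma 1 to each entry, with parameter $(B-A)/\rho\in\mathbb R^{Ln^2}$ and a union bound over the entries. The fluctuations at any $B\in\mathcal B$ then differ from those at $A$ by at most $\rho N^{O(L)}/\sqrt T\le N^{O(L)}/T$.

For a sufficiently large absolute $a$, the burn-in now gives $|Z|\le C\gamma$ and $S\succeq c\Delta^{2L-2}I$. This proves the error bound.

Each repetition of Step 2 forms and solves $n+1$ linear systems of size at most $(n+1)^L$, and finds the roots of $(n+1)^2$ polynomials. The selection costs $Cn^2\log^2(1/\delta)$ operations and Step 3 costs $CTn^2$. This gives the operation count. ■

**Proof:** (proof of Theorem 3) Let $|v|\le48\epsilon$. Given $x_t$, the density of $y_t$ at $y$ is $q_v(y)=\sum_l\pi_lF(lh+s)$, where $F(z)=\psi(y-z)$ and the $\pi_l$ are the switching probabilities. Put

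$$m=L|h|+|s|,\qquad\Psi(y)=\max_{j\le2L-1}\max_{|z|\le m}|F^{(j)}(z)| .$$

If $|s|<c_0|h|$, then

$$\begin{aligned}q_v-q_0={}&\frac sh\sum_l\big(\alpha_lhF'(lh)+\beta_lF(lh)\big)\\&+\sum_l\alpha_l\big(F(lh+s)-F(lh)-sF'(lh)\big)\\&+\frac sh\sum_l\beta_l\big(F(lh+s)-F(lh)\big).\end{aligned}$$

By (6), applied to $f(z)=F(hz)$, the first line has modulus at most $C|s||h|^{2L-2}\Psi$. The second is at most $s^2\Psi$. The third is at most $Cs^2\Psi$, because $\sum_l\beta_l=0$ and $z\mapsto F(z+s)-F(z)$ is $|s|\Psi$-Lipschitz for $|z|\le L|h|$. If instead $|s|\ge c_0|h|$, then $|q_v-q_0|\le|s|\Psi$.

We have $\Psi(y)\le C(1+|y|+m)^{2L}\psi(y)e^{m|y|}$ and $q_0(y)\ge\psi(y)e^{-m|y|-m^2/2}$. Hence $\int\Psi^2/q_0\le Ce^{6m^2}$.

Write $h=\Delta Z_1$ and $s=|v|Z_2$, with $Z_1,Z_2$ independent standard normals. Since $L\Delta\le1/7$ and $|v|\le1/7$, we have $6m^2\le(Z_1^2+Z_2^2)/4$. The case $|s|\ge c_0|h|$ confines $Z_1$ to an interval of length $C|v||Z_2|/\Delta$. Consequently

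$$\mathbb E\,\chi^2(q_v\|q_0)\le C\big(|v|^2\Delta^{4L-4}+|v|^4+|v|^3/\Delta\big)\le C\epsilon^2\Delta^{4L-4},$$

where the last step uses $\epsilon\le\Delta^{4L-3}$. By the chain rule, the trajectory law has Kullback–Leibler divergence at most $CT\epsilon^2\Delta^{4L-4}$ from the law with $v=0$.

The ball of radius $48\epsilon$ in $\mathbb R^{n-2}$ contains $16^{n-2}$ points at mutual distance at least $3\epsilon$. Since $v\perp e_2$, the corresponding systems are at least $3\epsilon$ apart in (2). Fano's inequality bounds the average error probability below by

$$1-\frac{CT\epsilon^2\Delta^{4L-4}+\log2}{4(n-2)\log2},$$

which is at least $1/2$ under the hypothesis on $T$. ■

**Proof:** (proof of Theorem 4) Write $y_t=z+e_1^\top\eta_t$, where $z=s/\xi_l$ in mode $l\le k$ and $z=0$ in mode $L$. Let $h_j$ be the orthonormal Hermite polynomials. For bounded $f$ and $1\le j<k$, a change of variables and (7) give

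$$\mathbb E\big[(f(z)-f(0))h_j(s)\big]=c_0\int_I(f(z)-f(0))\sum_l\alpha_l(z)h_j(z\xi_l)\,dz=0 .$$

Since $\mathbb Eh_j(s)=0$, it follows that $\mathbb E[h_j(s)\mid z]=0$. The added noise is independent of $(s,z)$, so $\lambda_j(y)=\mathbb E[h_j(s)\mid y_t=y]$ also vanishes for $1\le j<k$. In addition, $\lambda_0=1$ and $\mathbb E\lambda_j^2\le1$.

The likelihood ratio of one pair $(g_t,y_t)$ with respect to $\mathbb Q$ is

$$\ell_v(g,y)=\sum_j\lambda_j(y)h_j(v^\top g).$$

The marginal density of $y_t$ is at least $\psi(y)/2$, and its conditional density is at most $\psi(y)e^{2|y|}$. So $\mathbb E_{\mathbb Q}\ell_v^2\le C$. We will use

$$\mathbb E\big[h_i(v^\top g)h_j(v'^\top g)\big]=\mathbb 1\{i=j\}(v^\top v')^j.\tag{11}$$

Put $r=\sqrt{D/d}\le1/2$, so that $r^k=1/T_D$.

(a) Project $d\mathbb P/d\mathbb Q=\mathbb E_v\prod_t\ell_v(g_t,y_t)$ onto the functions that have degree at most $D$ in the $g_t$, with arbitrary dependence on the $y_t$. For independent uniform $v,v'$ and $m\le D$, we have $0\le\mathbb E(v^\top v')^m\le r^m$. By (11), the squared norm of the projection is

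$$\sum_{j_1+\dots+j_T\le D}\mathbb E(v^\top v')^{\sum_tj_t}\prod_t\mathbb E\lambda_{j_t}^2\le\Big(1+\sum_{j\ge k}r^j\Big)^T\le e^{2T/T_D}.$$

Subtracting the constant term and applying Cauchy–Schwarz proves (a).

(b) Hoeffding's inequality and a union bound give a set $\mathcal V$ of $\lfloor e^{D/4}\rfloor\ge3$ indices with $|v^\top v'|\le r$ for all distinct pairs. Their systems are at least $\sqrt3/(2|\xi_1|)$ apart in (2). With $\epsilon_0=1/(4|\xi_1|)$, any output is therefore accurate for at most one $v\in\mathcal V$.

The likelihood ratio of a transition $(x_t,x_{t+1})$ is $\ell_v(g_t,y_t)$. By (11), $|\mathbb E_{\mathbb Q}(\ell_v-1)(\ell_{v'}-1)|\le2/T_D$ for distinct $v,v'\in\mathcal V$. Suppose that a query $F$ has $\mathbb E_vF-\mathbb E_{\mathbb Q}F>\tau$ for $m$ indices $v$. Summing over them and applying Cauchy–Schwarz gives

$$m^2\tau^2\le Cm+2m^2/T_D .$$

Since $\tau^2\ge4/T_D$, we get $m\le C/\tau^2$. The same holds for $-F$.

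Let the oracle answer $\mathbb E_{\mathbb Q}F$ whenever this is within tolerance. Fix the algorithm's random bits. After $q$ queries, all but $Cq/\tau^2$ indices have produced the same transcript, and hence the same output. The success probability averaged over $\mathcal V$ is thus at most $(1+Cq/\tau^2)/|\mathcal V|$. For this to reach $2/3$, we need $q\ge c\tau^2e^{D/4}$. ■
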